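# The Label Complexity of Efficient Semi-Supervised Learning with Multilayer Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labeled nodes are needed to classify the nodes of a multilayer graph efficiently when it is not known which layers are informative. The setting is a Multilayer Stochastic Block Model with $n$ nodes, $k$ classes and $T$ weak layers of total signal-to-noise ratio $s$. We give an exact formula for a threshold $m_*$ of order $\sqrt{nT}/s$. With $(1+\varepsilon)m_*$ labels, a matrix-free method learns the layers and classifies the nodes in almost linear time. With $(1-\varepsilon)m_*$ labels, no polynomial estimator of degree up to $cT/s^2$ improves on the trivial guess. Without computational constraints, any diverging number of labels suffices to improve on it.

## 1 Introduction

A semi-supervised classifier on a multilayer graph has to decide how much to trust each layer. Most methods fit a weighted mean of the layers [1, 2, 3]. Mercado, Tudisco and Hein [4] regularize instead with the power mean Laplacian $L_p$ of [5]. They prove that, on the *expected* graph of a Multilayer Stochastic Block Model, the limit $p\to-\infty$ has zero test error as soon as one layer is assortative. One label per class is enough for this, however many layers are noise. Their work raises the question of how many labels a scalable method needs for such robustness on *sampled* graphs.

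Sharp recovery thresholds are known for a bounded number of layers [6, 7]. For many layers, the closest work is that of Lei, Zhang and Zhu [8], who consider two classes, layers of unknown sign and no labels. They show that the statistical threshold is at total signal of order one, and give low-degree evidence that efficient algorithms need signal of order $\sqrt T$, up to logarithms. Side information can remove gaps of this kind, as predicted for single-layer models in [9] and shown for tensor completion in [10]. To our knowledge, not even the order of the number of labels required in the multilayer gap was known.

In this paper we find this number, including its constant, for any fixed number of classes and any class-symmetric distribution of degree-balanced layers. It is polynomial in $n$, although statistically it may grow arbitrarily slowly. For layers as in [4] whose assortativity has mean zero, and $s\to\infty$, it is
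$$m_*\sim\frac1s\sqrt{\frac{8\,nT}{27\,(k-1)}} .$$

The lower bound is an unconditional theorem about low-degree polynomial estimators [11]. Such bounds are standard evidence of computational hardness, but they do not rule out every polynomial-time algorithm. The proof builds on the duality method of Sohn and Wein [12] and on two ideas developed for the spiked Wigner model: the auxiliary Gaussian channel of Li [13], and the expansion over exploration histories of Fu, Jones, Sohn and Wein [14]. Our observation is a sparse tensor with sides of very different lengths, and the threshold occurs at vanishing overlap. We handle this with a weight that decreases along the expansion.

The matching algorithm is a form of message passing for tensors [15]. It replaces the Onsager correction by a recursive version of cross-fitting [16], related to the leave-one-out analysis of [17].

## 2 Multilayer Stochastic Block Model with Unknown Layers

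Fix $k\ge2$ and let $r=k-1$. We encode the classes by vectors $\chi_1,\dots,\chi_k\in\mathbb R^r$ with $\langle\chi_a,\chi_{a'}\rangle=k\mathbf 1_{a=a'}-1$. The nodes have independent uniform classes $x_1,\dots,x_n\in\{\chi_1,\dots,\chi_k\}$, so that $\mathbb Ex_i=0$ and $\mathbb Ex_ix_i^\top=I$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

Let $\mathbb S$ be the Euclidean space of symmetric $r\times r$ matrices. Fix a law $\mu$ on $\{B\in\mathbb S:\|B\|\le1\}$ that is invariant under conjugation by the orthogonal matrices permuting the $\chi_a$. The layers have unobserved parameters $B_1,\dots,B_T$, drawn independently from $\mu$. Given the classes and these parameters, the edges are independent with
$$\mathbb P\big(W^{(t)}_{ij}=1\big)=p_0\big(1+\rho\,x_i^\top B_tx_j\big),\qquad p_0=d/n,\quad i<j .$$
Each node is labeled independently with probability $m/n$. The parameters $\mu,d,\rho,m$ are known.

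By Schur's lemma, $\mathbb EB=bI$ and $\mathbb EB^2=\sigma^2I$ for some scalars $b,\sigma$. Set
$$\lambda=Td\rho^2,\qquad \kappa=p_0\rho^2=\frac{\lambda}{nT},\qquad s=\lambda\sigma^2,\qquad s_0=\lambda b^2 .$$
Here $s$ is the Kesten–Stigum ratio of an oracle that knows every $B_t$, and $s_0$ is that of the arithmetic mean of the layers. Table 1 gives examples.

| layers | $B$ | $s$ | $s_0$ |
|---|---|---|---|
| informative or noise | $I$ with probability $\pi$, else $0$ | $\lambda\pi$ | $\lambda\pi^2$ |
| unknown sign | $\pm I$, equally likely | $\lambda$ | $0$ |
| one class per layer | $\chi_a\chi_a^\top/r$, $a$ uniform | $\lambda/r$ | $\lambda/r^2$ |

*Table 1: Examples of layer distributions.*

Throughout, $n\to\infty$ and, for a fixed $\delta\in(0,1)$,
$$d\ge\delta,\qquad T\ge n^\delta,\qquad Td\le n^{1-\delta},\qquad \lambda\le T^{1/2-\delta},\tag{1}$$
$$s_0\le1-\delta,\qquad s\ge1+\delta .\tag{2}$$
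Condition (1) says that there are many layers, that their union is sparse, and that the signal is below the unsupervised scale $\sqrt T$. It forces $\rho\to0$, whereas [8] keeps $\rho$ fixed and lets $d\to0$. Condition (2) says that the layers carry enough signal, but that their plain average does not.

## 3 The Label Threshold

We measure an estimate $f=(f_1,\dots,f_n)$ of the classes by
$$\mathrm{Err}(f)=\frac1{rn}\sum_i|f_i-x_i|^2 .$$
The trivial guess $f=0$ has error $1$. An estimator has **degree at most $D$** if its coordinates are polynomials of degree at most $D$ in the entries $W^{(t)}_{ij}$. The coefficients may depend arbitrarily on the labeled set and its labels.

For $\gamma>0$, observe $B\sim\mu$ through $H=\gamma B+\sqrt\gamma\,G$, where $G$ is a standard Gaussian in $\mathbb S$. Let $\eta_\gamma(H)=\mathbb E[B\mid H]$. By symmetry, $\mathbb E\,\eta_\gamma(H)^2=F(\gamma)I$ for a scalar function $F$, which increases from $b^2$ to $\sigma^2$. The **label threshold** is
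$$m_*=\sqrt{\frac{2nT}{\lambda}}\;\max_{\gamma>0}\ \sqrt\gamma\,\big(1-\lambda F(\gamma)\big).\tag{3}$$
Lemma 2 shows that $m_*\asymp\sqrt{nT}/s$, so that $\sqrt n\ll m_*\ll n$. In the following results, (1) and (2) hold and $\varepsilon\in(0,1)$ is fixed.

**Theorem 1.** *There is a constant $c=c(k,\mu,\delta,\varepsilon)>0$ such that, if $m\le(1-\varepsilon)m_*$, every estimator $f$ of degree at most $cT/\lambda^2$ has $\mathbb E\,\mathrm{Err}(f)\ge1-o(1)$.*

**Theorem 2.** *If $m\ge(1+\varepsilon)m_*$, the method of Section 5 returns $\hat B_1,\dots,\hat B_T$ and $f$ such that, in probability,*
$$\frac1T\sum_t|\hat B_t-B_t|^2\to0,\qquad \mathrm{Err}(f)-\frac1s\to0 .$$
*With high probability it uses $n^{1+o(1)}Td$ arithmetic operations and evaluations of $\eta$.*

The graph has about $nTd/2$ edges, so the cost is almost linear. The error $1/s$ is the one that the same spectral filter attains when all the $B_t$ are known.

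Formula (3) has a simple interpretation. Node estimates of squared correlation $q$ turn each layer into a Gaussian observation of $B_t$ of strength $\gamma=\kappa n^2q^2/2$. The resulting layer estimates give new node estimates, with
$$q\ \longmapsto\ m/n+\lambda F(\kappa n^2q^2/2)\,q .\tag{4}$$
This map has no nonnegative fixed point exactly when $m>m_*$. In tensor problems a fixed point need not be a computational barrier. For example, when $b=0$ and there are no labels, (4) is stuck at zero even above the unsupervised threshold. Theorem 1 shows that under (1) the fixed point is a barrier for all low-degree estimators.

The next theorem shows that the barrier is not statistical.

**Theorem 3.** *If $m\to\infty$, however slowly, there is an estimator computable in time $n^{O(T)}$ such that $\mathrm{Err}(f)\le1-c$ with high probability, for a constant $c>0$.*

For bounded $s$, this running time matches the degree $cT$ of Theorem 1 under the usual heuristic correspondence between degree $D$ and time $n^{O(D)}$.

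## 4 Particular Layer Distributions

### 4.1 Layers with a Common Class Structure

Take $B_t=w_tI$. This is the main model of [4], with
$$p^{(t)}_{\rm in}=p_0(1+r\rho w_t),\qquad p^{(t)}_{\rm out}=p_0(1-\rho w_t).$$
If $\mathbb P(w>0)>0$, the analysis in expectation of [4] predicts zero test error from one label per class. On the sampled graph, Theorem 1 requires order $\sqrt{nT}/s$ labels. No disassortative layer is needed for this: if a fraction $\pi$ of the layers is informative and the rest are noise, the theorem applies to every fixed $\lambda\in(1/\pi,1/\pi^2)$.

The matrix $L_p$ is not itself a polynomial in the adjacency entries. Theorem 1 covers polynomial filters in the adjacency matrices, including those whose layer weights are polynomials in the data, up to the stated total degree.

When $s\to\infty$, condition (2) forces $b=0$ and the threshold has a closed form. Let $\Sigma$ be the covariance operator of $\mu$ on $\mathbb S$, and let $\tau=\operatorname{tr}(\Sigma^2)/r$.

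**Corollary 1.** *If $s\to\infty$, then $m_*\sim\lambda^{-1}\sqrt{8nT/(27\tau)}$. For $B=wI$ this equals $s^{-1}\sqrt{8nT/(27(k-1))}$.*

The edges among labeled nodes alone give strength $\gamma=\kappa m^2/2$. In the regime of Corollary 1, this makes the multiplier $\lambda F(\gamma)$ in (4) exceed one at $m\sim(3\sqrt3/2)\,m_*$. In this sense, unlabeled nodes reduce the number of labels needed to learn the layers by a factor $3\sqrt3/2$.

At logarithmic signal, the transition goes from a trivial error to none.

**Corollary 2.** *If $s\ge(4/k+\varepsilon)\log n$ and $m\ge(1+\varepsilon)m_*$, then zero test error is achieved with high probability at cost $n^{1+o(1)}Td$.*

### 4.2 Information-Independent Layers

In the second model of [4], each layer separates only one class from the others. Its degree-balanced version is the last row of Table 1. Here no layer is noise and every $B_t$ is positive semidefinite. Nevertheless, for $k\ge3$ and fixed $k-1<\lambda<(k-1)^2$, Theorems 1–3 apply and the threshold has order $\sqrt{nT}$. The labels are needed to find out which class each layer describes.

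## 5 A Scalable Matrix-free Method That Attains the Threshold

Let $A^{(t)}=W^{(t)}-p_0(\mathbf 1\mathbf 1^\top-I)$. Randomly split the labels into *working* labels, of rate $\alpha=(1+\varepsilon/2)m_*/n$, and *reserved* labels. Set $y_i=x_i$ at working labels and $y_i=0$ elsewhere.

Put $\Gamma=\log\log n$, $K=\lceil\Gamma^2\rceil$ and $L=K^2$. Fix $L$ disjoint folds of $\lfloor n/L\rfloor$ nodes and $L$ disjoint folds of $\lfloor T/L\rfloor$ layers. A set of nodes or of layers has *level $j$* if it is a union of $L-K+j$ folds. Let $n_j$ be the size of a node set of level $j$. We use the following version of (4):
$$q_0=\alpha,\qquad\gamma_j=\tfrac12\kappa n_j^2q_j^2,\qquad q_{j+1}=\alpha+\kappa n_jT_jF(\gamma_j)\,q_j .\tag{5}$$
Here $T_j=(L-K+j+1)t_j$, where $t_j$ is the largest integer in $[0,T/L]$ for which $\gamma_{j+1}\le2\Gamma$. Let $J$ be the first index with $\gamma_J\ge\Gamma$.

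The method has three components.

1. **Layers$(j,U,S)$**, for a node set $U$ of level $j$ and a layer set $S$ of level $j+1$. For each fold $S'\subset S$, compute $\hat x=\text{Nodes}(j,U,S\setminus S')$. For $t\in S'$, return $\hat x^{(t)}=\hat x$ and
$$\hat B_t=\eta_{\gamma_j}(H_t),\qquad H_t=\frac\rho2\sum_{i,i'\in U}A^{(t)}_{ii'}\,\hat x_i\hat x_{i'}^\top .$$

2. **Nodes$(j,U,S)$**, for $U$ and $S$ of level $j$. If $j=0$, return $\hat x_i=y_i$. Otherwise, for each fold $U'\subset U$, run Layers$(j-1,U\setminus U',S)$. For $i\in U'$, return
$$\hat x_i=y_i+h_i,\qquad h_i=\rho\sum_t\sum_{i'\in U\setminus U'}A^{(t)}_{ii'}\,\hat B_t\,\hat x^{(t)}_{i'},$$
where $t$ runs over the first $t_{j-1}$ layers of each fold of $S$.

3. **Classification.** Run Layers$(J,U,S)$ for any admissible $U$ and $S$, and set $\hat B_t=0$ for $t\notin S$. Let $\alpha'$ be the probability that a node without a working label has a reserved one. Set $Y_i=x_i/\alpha'$ at reserved labels and $Y_i=0$ elsewhere. Return
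$$f=\varphi(\hat M)\,Y,\qquad\hat M=\frac{\rho}{1+s}\sum_tA^{(t)}\otimes\hat B_t .\tag{6}$$

In (6), $\varphi:\mathbb R\to[0,1]$ is a fixed smooth function of compact support, with $\varphi(1)=1$ and $\varphi=0$ on $(-\infty,\theta_0]$. The constant $\theta_0$ satisfies $2\sqrt{1+\delta}/(2+\delta)<\theta_0<1$.

Every update in the first two components uses edges that its inputs have not seen. Only a fraction $O(K/L)=o(1)$ of the data is withheld along the recursion, which is why no constant is lost in the threshold. All three components access the graph only through products of the $A^{(t)}$ with vectors.

# Appendices

The proofs are arranged as follows:

- Section A collects auxiliary results.
- Sections B, C and D prove Theorems 1, 2 and 3.
- Section E proves the corollaries.

The constants $c,C>0$ depend only on $k,\mu,\delta,\varepsilon$, and "w.h.p." means with probability tending to one. By (1) and (2), we have $\lambda\ge1$ and $s\asymp\lambda$, and each of $\rho$, $p_0$, $T/n$ and $\lambda/\sqrt T$ is $O(n^{-c})$.

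## A Auxiliary Results

Let $z$ be a bounded random vector with a fixed law and covariance $\Sigma$. For $\gamma>0$ put $H=\gamma z+\sqrt\gamma G$, $\eta_\gamma(H)=\mathbb E[z\mid H]$ and $\hat z=\eta_\gamma(H)$. For a vector $u$, define the symmetric $\ell$-tensor
$$\Theta_\ell(z)[u]=\mathbb E_G\big[(\nabla^\ell\langle u,\eta_\gamma\rangle)(\gamma z+\sqrt\gamma G)\big].$$
These are one-variable, vector-valued versions of the averaged conditional cumulants of [13].

**Lemma 1.**

(i) *Each derivative of $\eta_\gamma$ is bounded uniformly in $\gamma$, and $\mathbb E\,\hat z\otimes z=\mathbb E\,\hat z\otimes\hat z$. Moreover $\mathbb E|\hat z|^2$ is continuous and nondecreasing in $\gamma$, and tends to $\mathbb E|z|^2$ as $\gamma\to\infty$.*

(ii) *As $\gamma\to0$, $\operatorname{Cov}\hat z=\gamma\Sigma^2+O(\gamma^{3/2})$. For all $\gamma$ and $u$, $\mathbb E\langle u,\hat z\rangle^2\ge c\min(\gamma,1)\,\mathbb E\langle u,z\rangle^2$.*

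(iii) *For every polynomial $P$,*
$$\mathbb E[\langle u,z\rangle P(z)]=\sum_{\ell\ge0}\frac1{\ell!}\,\mathbb E\big\langle\Theta_\ell(z)[u],\nabla^\ell P(z)\big\rangle,\tag{7}$$
$$\mathbb E\langle u,\hat z\rangle^2=\sum_{\ell\ge0}\frac{\gamma^\ell}{\ell!}\,\mathbb E\big|\Theta_\ell(z)[u]\big|^2 .\tag{8}$$

*Proof.* (i) The vector $\eta_\gamma(h)$ is the mean of $z$ under the tilt $\exp(\langle h,z\rangle-\gamma|z|^2/2)$. Its derivatives in $(h,\gamma)$ are therefore joint cumulants of bounded variables. The identity is the tower property. A weaker channel is obtained from a stronger one by rescaling and adding noise, and $H/\gamma\to z$ in $L^2$ as $\gamma\to\infty$.

(ii) For $\gamma\le1$, Taylor's formula gives $\eta_\gamma(h)=\mathbb Ez+\Sigma h+O(\gamma+|h|^2)$. Hence $\hat z-\mathbb Ez=\sqrt\gamma\,\Sigma G+O(\gamma)$ in $L^2$, which proves the expansion. Comparison with the best affine predictor gives
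$$\operatorname{Cov}\hat z\succeq\gamma\Sigma^2(I+\gamma\Sigma)^{-1}\succeq c\min(\gamma,1)\Sigma .$$
The inequality follows since $\mathbb E\hat z=\mathbb Ez$.

(iii) Parseval's identity for Hermite expansions reads
$$\mathbb E_G[\phi_1(H)\phi_2(H)]=\sum_\ell\frac{\gamma^\ell}{\ell!}\big\langle\mathbb E_G\nabla^\ell\phi_1(H),\ \mathbb E_G\nabla^\ell\phi_2(H)\big\rangle .$$
Taking $\phi_1=\phi_2=\langle u,\eta_\gamma\rangle$ gives (8). Gaussian smoothing is invertible on polynomials, so there is a polynomial $Q$ with $\mathbb E_GQ(\gamma z+\sqrt\gamma G)=P(z)$ identically in $z$. Differentiating gives $\gamma^\ell\mathbb E_G\nabla^\ell Q(H)=\nabla^\ell P(z)$. Finally,
$$\mathbb E[\langle u,z\rangle P(z)]=\mathbb E[\langle u,z\rangle Q(H)]=\mathbb E[\langle u,\eta_\gamma(H)\rangle Q(H)],$$
and Parseval's identity gives (7). ∎

Let $a_*$ be the maximum in (3), so that $m_*=\sqrt{2/\kappa}\,a_*$. Let $\gamma_*$ be a maximizer and $F_*=F(\gamma_*)$.

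**Lemma 2.** *We have $c\min(\gamma,1)\le F(\gamma)\le b^2+C\gamma$. There is a constant $C_1$ such that $\lambda F(\gamma)\ge1+\delta/2$ for $\gamma\ge C_1/\lambda$. Consequently the maximum in (3) is attained, and $a_*^2\asymp\gamma_*\asymp F_*\asymp1/\lambda$.*

*Proof.* The bounds on $F$ follow from Lemma 1(ii). They give $\lambda F(C_1/\lambda)\ge c\min(C_1,\lambda)$, which is at least $2$ when $C_1,\lambda\ge2/c$. For $\lambda<2/c$, use $F(\gamma)\to\sigma^2$ and $\lambda\sigma^2\ge1+\delta$, and enlarge $C_1$.

Choosing $\gamma=\delta/(2C\lambda)$ and using $\lambda b^2\le1-\delta$ gives $a_*\ge c\lambda^{-1/2}$. Hence $\lambda F_*<1$ and $a_*^2\le\gamma_*\le C_1/\lambda$. The lower bound on $F$ then gives $F_*\ge c/\lambda$. ∎

We also use two published matrix inequalities.

**Lemma 3.**

(i) ([18], Corollary 3.12 and Remark 3.13.) *Let $X$ be a symmetric $n\times n$ matrix whose upper triangular entries are independent, centered and bounded by $R$. If the variances in each row sum to at most $v$, then $\mathbb P(\|X\|\ge4\sqrt v+t)\le ne^{-ct^2/R^2}$ for all $t\ge0$.*

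(ii) (Special case of [19], Corollary 2.17.) *Let $X$ be a sum of independent centered symmetric matrices of dimension $O(n)$, with $\|\mathbb EX^2\|\le1+o(1)$. Suppose that each summand, and the covariance matrix of the entries of $X$, have norm $O(n^{-c})$. Then $\|X\|\le2+o(1)$ w.h.p.*

## B Proof of Theorem 1

**Step 1: Parameters.** Put
$$\nu=\sqrt{2\gamma_*/\kappa},\qquad\gamma_\circ=\kappa\nu TF_*=\lambda F_*\nu/n .$$
By Lemma 2, $m_*=(1-\lambda F_*)\nu\asymp\nu$ and $\gamma_\circ\to0$.

We apply Lemma 1 to layers with strength $\gamma_*$ and to nodes with strength $\gamma_\circ$. The posterior mean of a layer satisfies $\mathbb E\hat z^2=F_*I$. By symmetry and Lemma 1(ii), that of a node satisfies $\mathbb E\hat z\hat z^\top=qI$ with $q=(1+o(1))\gamma_\circ$.

W.h.p. the number $m'$ of labeled nodes is at most $(1-\varepsilon/2)m_*$. Condition on such a labeled set. For some constant $\theta\in(0,1)$ we then have
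$$m'+nq\le(1-\theta)\nu,\qquad\nu q\asymp TF_*^2\asymp T/\lambda^2 .\tag{9}$$

Fix an unlabeled node $o$, called the root, and a unit vector $u\in\mathbb R^r$. We will show that every scalar estimator $f$ of degree at most $D=cT/\lambda^2$ satisfies
$$\big(\mathbb E[\langle u,x_o\rangle f]\big)^2\le q\,\mathbb Ef^2 .\tag{10}$$
This gives $\mathbb E(f-\langle u,x_o\rangle)^2\ge1-q$. Summing over coordinates and unlabeled nodes then proves the theorem.

**Step 2: A lower bound on $\mathbb Ef^2$.** Call both nodes and layers *vertices*, and write $z_i=x_i$ and $z_t=B_t$. For a triple $e=\{i,j,t\}$ put $Z_e=x_i^\top B_tx_j$. For each $v\in e$ we have $Z_e=\langle z_v,\zeta_{e,v}\rangle$, where
$$\zeta_{e,i}=B_tx_j,\qquad\zeta_{e,t}=\tfrac12(x_ix_j^\top+x_jx_i^\top).$$

We may take $f$ multilinear in the edge indicators. Let $g(\xi)=f\big((p_0(1+\rho\xi_e))_e\big)$. This is a multilinear polynomial of degree at most $D$, whose coefficients depend only on the labeled nodes. Also $\mathbb E[f\mid z]=g(Z)$.

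Given $z$, products of centered edge indicators are orthogonal, and each indicator has variance $(1+o(1))p_0$, uniformly. Expanding $f$ in these products gives
$$\mathbb Ef^2\ge\sum_\beta\kappa_1^{-|\beta|}\,\mathbb E\big(\partial_\beta g(Z)\big)^2,\qquad\kappa_1=(1+o(1))\kappa,\tag{11}$$
where $\beta$ ranges over sets of at most $D$ triples.

**Step 3: Expansion of the correlation.** We build a finite tree of *histories*. A history carries a set $\beta$ of triples, a set of *expanded* vertices, and a function $\psi(z)$. It represents the number $\mathbb E[\psi\,\partial_\beta g(Z)]$. We use the following terms.

- A vertex is *old* if it is the root or lies in a triple of $\beta$. Otherwise it is *new*.
- A vertex is *open* if it is neither expanded nor a labeled node, and it is either the root or lies in exactly one triple of $\beta$.

We maintain the invariant that $\psi$ depends only on old variables and is linear in each open variable. The initial history has $\beta=\emptyset$ and $\psi=\langle u,x_o\rangle$.

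If a history has an open vertex, let $v$ be the first one in a fixed order, and write $\psi=\langle\Psi,z_v\rangle$. Apply (7) to $z_v$, with all other variables fixed. By multilinearity and the chain rule,
$$\mathbb E[\psi\,\partial_\beta g(Z)]=\sum_\Delta\mathbb E[\psi_\Delta\,\partial_{\beta\cup\Delta}g(Z)],\qquad\psi_\Delta=\Big\langle\Theta_{|\Delta|}(z_v)[\Psi],\ \bigotimes_{e\in\Delta}\zeta_{e,v}\Big\rangle .$$
Here $\Delta$ ranges over the sets, possibly empty, of triples that contain $v$ and are not in $\beta$, with $|\beta|+|\Delta|\le D$.

The children of the history are the pairs $(\beta\cup\Delta,\psi_\Delta)$, with $v$ marked as expanded. They satisfy the invariant. No vertex is expanded twice, so the tree is finite. Summing over its leaves $\mathfrak h$,
$$\mathbb E[\langle u,x_o\rangle f]=\sum_{\mathfrak h}\mathbb E\big[\psi_{\mathfrak h}\,\partial_{\beta(\mathfrak h)}g(Z)\big].\tag{12}$$

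**Step 4: Leaves with the same set of triples.** Call a triple *late* if, when it is added, it contains a vertex that was expanded at an earlier step. Let $l(\mathfrak h)$ be the number of late triples.

A triple that is not late is added at the first of its vertices to be expanded. A leaf can therefore be reconstructed, step by step, from $\beta$, the set of late triples, and the vertex at which each late triple is added. Hence, for any $\Lambda\ge1$,
$$\sum_{\mathfrak h:\,\beta(\mathfrak h)=\beta}\Lambda^{-l(\mathfrak h)}\le(1+3/\Lambda)^{|\beta|}.$$

Fix $\Lambda$ so large that $\kappa_2:=(1+3/\Lambda)\kappa_1\le(1+\theta/8)\kappa$. The Cauchy–Schwarz inequality, (11) and (12) give
$$\big(\mathbb E[\langle u,x_o\rangle f]\big)^2\le\mathbb Ef^2\cdot\sum_{\mathfrak h}\kappa_2^{|\beta(\mathfrak h)|}\Lambda^{l(\mathfrak h)}\,\mathbb E\psi_{\mathfrak h}^2 .\tag{13}$$

**Step 5: A decreasing weight.** For any history, let $\mathbb E^*$ be the expectation in which every open variable $z_v$ is replaced by an independent copy of its posterior mean $\hat z_v$. Define the weight of the history as $\kappa_2^{|\beta|}\Lambda^{l}\,\mathbb E^*\psi^2$.

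The initial weight is $q$. Leaves have no open vertices, so their weights are the summands in (13). To prove (10), it thus suffices to show that the weights of the children sum to at most the weight of the parent.

Mark $v$ as expanded and add the triples of $\Delta$ one at a time, updating $\beta$, the status of the vertices and $\mathbb E^*$ after each addition. At each stage assign a factor $\omega_w$ to every vertex $w$:

| new labeled node | new unlabeled node | new layer | old node | old layer |
|---|---|---|---|---|
| $1$ | $q$ | $F_*$ | $C_0\Lambda/q$ | $C_0\Lambda/F_*$ |

Let $\phi$ be a tensor-valued function of the old variables that is linear in each open variable. Let $e=\{v,w,w'\}$ be the next triple, and let $\phi\cdot\zeta_{e,v}$ be the contraction in one slot. We claim that, for a large constant $C_0$,
$$\Lambda^{\mathbf 1\{e\text{ late}\}}\;\mathbb E^*_{\rm after}|\phi\cdot\zeta_{e,v}|^2\le\omega_w\omega_{w'}\;\mathbb E^*_{\rm before}|\phi|^2 .\tag{14}$$

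*First case: $w$ and $w'$ are new.* Then $e$ is not late, and $\zeta_{e,v}$ is independent of $\phi$. Its second moment operator under $\mathbb E^*_{\rm after}$ is $\omega_w\omega_{w'}$ times the identity, on $\mathbb R^r$ or on $\mathbb S$. Thus (14) is an equality.

*Second case: at least one of them is old.* Use $|\phi\cdot\zeta_{e,v}|^2\le|\phi|^2|z_w|^2|z_{w'}|^2$. A new vertex contributes an independent factor of mean $r\omega$. An old vertex is not open after the addition, and satisfies $|z|^2\le r$. If it was open before, its law has changed from that of $\hat z$ to that of $z$. Since $\phi$ is linear in this variable, Lemmas 1(ii) and 2 bound the cost of the change by a factor $C/q$ for a node and $C/F_*$ for a layer. This proves (14).

At every stage there are at most $2D+1$ old nodes and $D$ old layers. By (9), if the constant in $D=cT/\lambda^2$ is small enough, then
$$\sum_{\text{nodes}}\omega_w\le(1-\theta/2)\nu,\qquad\sum_{\text{layers}}\omega_w\le(1+\theta/8)TF_* .$$
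Sum $\kappa_2\omega_w\omega_{w'}$ over all choices of the next triple. If $v$ is a layer, the result is at most $\kappa\nu^2/2=\gamma_*$. If $v$ is a node, it is at most $\kappa\nu TF_*=\gamma_\circ$. In both cases the bound is the strength $\gamma_v$ used to expand $v$.

Now apply (14) $\ell$ times, starting from $\phi=\Theta_\ell(z_v)[\Psi]$. Each $\Delta$ of size $\ell$ arises from $\ell!$ orderings. The total weight of the children is therefore at most
$$\kappa_2^{|\beta|}\Lambda^l\sum_{\ell\ge0}\frac{\gamma_v^\ell}{\ell!}\,\mathbb E^*\big|\Theta_\ell(z_v)[\Psi]\big|^2,$$
where $\beta$ and $l$ are those of the parent, and $z_v$ has its true law. By (8), applied conditionally on $\Psi$, the series equals $\mathbb E^*\langle\Psi,\hat z_v\rangle^2$. The displayed quantity is thus the weight of the parent. ∎

## C Proof of Theorem 2

We first show that the deterministic recursion terminates quickly.

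**Lemma 4.** *The sequence $\gamma_0,\dots,\gamma_J$ is increasing, and $J=O(\log\log n)$. In particular $J<K$, $q_j=O(n^{-c})$ for $j\le J$, and $q_j\le2q_{j+1}$ for $j<J$.*

*Proof.* Let $\xi_j=\sqrt{\gamma_j}$ and $a=(1+\varepsilon/2)a_*$, so that $\xi_0=(1-o(1))a$. Suppose that $j<K$ and $\gamma_j<\Gamma$.

Increasing $t_j$ by one changes $\xi_{j+1}$ by at most $\lambda L\sqrt\Gamma/T=o(1)$. So if $t_j<\lfloor T/L\rfloor$, then $\gamma_{j+1}\ge\Gamma$ and the recursion stops. Otherwise (5) gives, uniformly in $j$,
$$\xi_{j+1}=(1-o(1))\big(a+\lambda F(\xi_j^2)\xi_j\big).$$

Fix a large constant $C_2\ge C_1$. By the definition of $a_*$, we have $\lambda F(\xi^2)\xi\ge\xi-a_*$. Hence $\xi_{j+1}\ge\xi_j+\varepsilon a_*/4$ as long as $\xi_j^2\le C_2/\lambda$. By Lemma 2 this phase lasts $O(1)$ steps.

Afterwards, Lemma 2 gives $\xi_{j+1}\ge(1+\delta/4)\xi_j$. While $\xi_j\le1$, it also gives $\xi_{j+1}\ge c\lambda\xi_j^3$, so that the quantity $c\lambda\xi_j^2\ge2$ is at least cubed at every step. Thus $\xi_j$ reaches $1$ in $O(\log\log n)$ steps, and $\sqrt\Gamma$ in $O(\log\Gamma)$ further steps.

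The claims on $q_j$ follow from $q_j=\sqrt{2\gamma_j/\kappa}/n_j$ and $\gamma_j\le2\Gamma$. ∎

The next lemma shows that the method follows this recursion.

**Lemma 5.** *The output of* Layers$(J,U,S)$*, extended by zero, satisfies $T^{-1}\sum_t|\hat B_t-B_t|^2\to0$ in probability.*

*Proof.* Let $\delta_j=(C_3\Gamma)^jn^{-c_3}$, with $c_3$ small and $C_3$ large. Then $\delta_j\le n^{-c_3+o(1)}$ for $j\le K$. Say that a call Nodes$(j,U,S)$ is *good* if $\max_i|\hat x_i|\le\sqrt r+1$ and both matrices
$$R=\sum_{i\in U}\hat x_ix_i^\top,\qquad Q=\sum_{i\in U}\hat x_i\hat x_i^\top$$
are within $\delta_jn_jq_j$ of $n_jq_jI$.

Condition on classes for which every node fold satisfies $\sum_{i\in U'}x_ix_i^\top=|U'|(I+O(n^{-1/3}))$, which holds w.h.p. We show that the probability that a call is bad while all its subcalls are good is $O(Ln^{-1/4})$. There are $L^{O(K)}=n^{o(1)}$ calls, so it will follow that w.h.p. all of them are good.

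*Layer update.* Fix a fold $S'$. Condition also on the working labels and on the layers outside $S'$. These determine $\hat x$, which we assume good. The pairs $(B_t,H_t)$, $t\in S'$, are independent, with $B_t\sim\mu$.

Given $B_t$, the matrix $H_t$ is a sum of independent terms of size $O(\rho)$. For $E\in\mathbb S$ with $|E|=1$,
$$\mathbb E[H_t\mid B_t]=\tfrac\kappa2\big(RB_tR^\top+O(n_jq_j)\big)=\gamma_j\big(B_t+O(\delta_j)\big),$$
$$\operatorname{Var}(\langle E,H_t\rangle\mid B_t)=\tfrac\kappa2\big(1+O(\rho+p_0)\big)\big(\operatorname{tr}(EQEQ)+O(n_jq_j)\big)=\gamma_j\big(1+O(\delta_j)\big).$$
The terms $O(n_jq_j)$ account for the missing diagonal $i=i'$, and we used $n_jq_j\ge\sqrt n$. The third absolute moments of the centered summands add up to $O(\rho\gamma_j)$.

Lindeberg's replacement argument, followed by interpolation of the Gaussian mean and covariance, therefore replaces $H_t$ by $\gamma_jB_t+\sqrt{\gamma_j}G$. The error is $O(\gamma_j\delta_j)$ for any test function with three bounded derivatives, and Lemma 2 gives $\gamma_j\le C\Gamma F(\gamma_j)$.

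Now apply Lemma 1(i) and Hoeffding's inequality. Except with probability $O(n^{-10})$, the sums of $\hat B_t\otimes B_t$ and of $\hat B_t\otimes\hat B_t$ over the first $t'$ layers of $S'$ both equal
$$t'\big(\mathbb E\,\eta\otimes\eta+O(\Gamma\delta_jF(\gamma_j))\big)+O(\sqrt T\log n)\tag{15}$$
for every $t'$. Here $\eta$ is the posterior mean at strength $\gamma_j$. The tensor $\mathbb E\,\eta\otimes\eta$ has norm $O(F(\gamma_j))$, and $\mathbb E\eta^2=F(\gamma_j)I$.

*Node update.* Consider a call at level $j+1$ and a fold $U'$. Condition on the classes, on all the $B_t$, and on the edges and working labels inside $U\setminus U'$. Assume that the subcalls for this fold are good and that (15) holds for them.

The variables $h_i$ and $y_i$, $i\in U'$, are then independent. Each $h_i$ is a sum of independent terms of size $O(\rho)$, with
$$\mathbb Eh_i=\kappa\sum_t\hat B_tR^{(t)}B_t\,x_i,\qquad\operatorname{Cov}h_i=\big(1+O(\rho+p_0)\big)\,\kappa\sum_t\hat B_tQ^{(t)}\hat B_t .$$
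The matrices $R^{(t)}$ and $Q^{(t)}$ are constant on each layer fold. By (15) and (5), both $\kappa\sum_t\hat B_tR^{(t)}B_t$ and $\operatorname{Cov}h_i$ equal
$$(q_{j+1}-\alpha)I+O\Big(\Gamma\delta_jq_{j+1}+q_j\frac{\lambda L\log n}{\sqrt T}\Big)=(q_{j+1}-\alpha)I+O(\Gamma\delta_jq_{j+1}).$$
Since $q_{j+1}=O(n^{-c})$, it follows that, up to errors $O(\Gamma\delta_jq_{j+1})$,
$$\mathbb E\hat x_i=q_{j+1}x_i,\qquad\mathbb E\hat x_i\hat x_i^\top=\alpha x_ix_i^\top+(q_{j+1}-\alpha)I .$$

Moreover $\mathbb E|\hat x_i|^2+\mathbb E|\hat x_i|^4=O(q_{j+1})$ and $|U'|q_{j+1}\ge|U'|\alpha\ge\sqrt n$. By Chebyshev's inequality, the contributions of $U'$ to $R$ and $Q$ are within $n^{-1/8}|U'|q_{j+1}$ of their means, except with probability $O(n^{-1/4})$. Bernstein's inequality gives $\mathbb P(|h_i|>1)\le Ce^{-c/(q_{j+1}+\rho)}$. A union bound over the folds shows that the call is good with the stated probability, provided $C_3$ is large. The same argument with $h_i=0$ covers level $0$.

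*Conclusion.* Apply (15) at level $J$ to the whole folds, together with the law of large numbers for $|B_t|^2$. Since $|S|=(1-o(1))T$, we obtain
$$T^{-1}\sum_t|\hat B_t-B_t|^2=r\big(\sigma^2-F(\gamma_J)\big)+o(1).$$
This tends to zero because $\gamma_J\ge\Gamma\to\infty$. ∎

The last lemma treats the classification step. It allows the layer estimates to depend on the graph in any way.

**Lemma 6.** *Let $\hat B_t\in\mathbb S$ be functions of $(x,B,W)$ and the working labels, with $\|\hat B_t\|\le1$ and $T^{-1}\sum_t|\hat B_t-B_t|^2\to0$ in probability. If $\alpha\to0$ and $n\alpha'\to\infty$, the estimate (6) satisfies w.h.p.*
$$\frac1n\sum_if_ix_i^\top=\Big(1-\frac1s\Big)I+o(1),\qquad\frac{|f|^2}{rn}=1-\frac1s+o(1).$$

*Proof.* Condition on $x$ and $B$ with $n^{-1}\sum_ix_ix_i^\top=I+o(1)$ and $T^{-1}\sum_tB_t^2=\sigma^2I+o(1)$. Let $N^{(t)}=W^{(t)}-\mathbb EW^{(t)}$. Let $M$ be the matrix in (6) with $B_t$ in place of $\hat B_t$.

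*Step 1: $\|\hat M-M\|\to0$.* Since $Tp_0\le n^{-\delta}$, each pair of nodes is joined in at most $C$ layers, except with probability $n^{-10}$. Conditioning on this event for all pairs preserves their independence. It changes the means by $O(Tn^{-10})$ and at most doubles the variances.

Fix $\theta\in(0,1]$. There are at most $(2e/\theta)^{\theta T}$ vectors $u\in\{0,\pm1\}^T$ with at most $\theta T$ nonzero entries. Lemma 3(i), a union bound and $d\ge\delta$ show that w.h.p. all of them satisfy
$$\Big\|\sum_tu_tN^{(t)}\Big\|\le C\sqrt{\theta\log(3/\theta)\,Td}.$$
By convexity the same bound holds for all $u\in[-1,1]^T$ with at most $\theta T$ nonzero entries.

A vector $u\in[-1,1]^T$ with $|u|^2\le\theta^3T$ is the sum of such a vector and a vector with entries at most $\theta$ in absolute value. To the second we apply the case $\theta=1$, after rescaling. Letting $\theta\to0$, we get $\|\sum_tu_tN^{(t)}\|=o(\sqrt{Td})$ whenever $u$ is bounded and $|u|^2=o(T)$, even if $u$ depends on the graph.

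Apply this to each coordinate of $\hat B_t-B_t$. The noise part of $(1+s)(\hat M-M)$ then has norm $o(\rho\sqrt{Td})=o(\sqrt\lambda)$. The mean part has norm at most $C\kappa n\sum_t|\hat B_t-B_t|=o(\lambda)$. The claim follows since $s\asymp\lambda$.

*Step 2: Decomposition of $M$.* Define $V:\mathbb R^{r\times r}\to\mathbb R^{nr}$ by $(VE)_i=Ex_i/\sqrt n$, so that $V^\top V=\mathrm{Id}+o(1)$. The unit vector $v=VI/\sqrt r$ is $x/\sqrt{rn}$. Direct multiplication gives
$$(1+s)M=\mathcal N+V\mathcal KV^\top+O(\lambda/n),$$
where
$$\mathcal N=\rho\sum_tN^{(t)}\otimes B_t,\qquad\mathcal K(E)=\frac\lambda T\sum_tB_tEB_t .$$
We have $\|\mathcal K\|\le\lambda$ and $\mathcal K(I)=s(I+o(1))$.

The matrix $\mathcal N$ is a sum of independent centered matrices of norm $O(\rho)$. Its blocks $\mathcal N_{ij}$, $i<j$, are independent and symmetric, with $\mathbb E\mathcal N_{ij}^2=(s/n)(I+o(1))$. Lemma 3(ii), applied to $\mathcal N/\sqrt s$, gives $\|\mathcal N\|\le(2+o(1))\sqrt s$.

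Hence $M$ and $\hat M$ have bounded norm, and $\|\varphi(\hat M)-\varphi(M)\|\to0$. Since $V\mathcal KV^\top$ has rank at most $r^2$, interlacing and the choice of $\theta_0$ show that $\varphi(\hat M)$ has rank at most $r^2$.

*Step 3: The filtered signal.* We claim that
$$V^\top\varphi(M)v=(1-1/s)\,I/\sqrt r+o(1),\qquad|\varphi(M)v|^2=1-1/s+o(1).\tag{16}$$
Passing to subsequences, we may assume that $s$ has a limit. If $s\to\infty$, then $Mv=v+o(1)$, and (16) follows from $\varphi(1)=1$.

For bounded $s$ we carry out the finite-rank computation of [20]. Rosenthal's inequality gives $\mathbb E|\mathcal N_{ij}|^\ell=o(1/n)$ for $\ell\ge3$. Expand $\langle VE,\mathcal N^\ell VE'\rangle$ as $n^{-1}$ times a sum over walks of length $\ell$.

A walk has mean zero unless it uses each of its edges at least twice. A walk with $h$ distinct edges has mean $O(n^{-h})$ and visits at most $h+1$ nodes. Its mean is $o(n^{-h})$ if it uses some edge three or more times. So only the walks that traverse every edge of a tree exactly twice contribute in the limit. They are closed, their shapes are counted by the Catalan numbers, and removing leaves one at a time shows that each has mean $(s/n)^{\ell/2}(I+o(1))$. Two walks are uncorrelated unless they share an edge, and the same count then gives variance $O(1/n)$.

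Thus $V^\top\mathcal N^\ell V$ converges to the identity times the $\ell$-th moment of the semicircle law of variance $s$. The Stieltjes transform $g$ of this law satisfies $z=1/g+sg$. Expand the powers of $\mathcal N+V\mathcal KV^\top$ and use $\mathcal K(I)=sI+o(1)$. This gives
$$V^\top\big((1+s)M\big)^\ell v=\mathsf m_\ell\,I/\sqrt r+o(1),$$
where the $\mathsf m_\ell$ are the moments of the law with Stieltjes transform $g/(1-sg)$.

That transform has a pole at $g=1/s$, that is at $z=1+s$, with residue $1-1/s$. The rest of the law is supported on $[-2\sqrt s,2\sqrt s]$. Uniform polynomial approximation of $\varphi$ and $\varphi^2$ now gives (16).

*Step 4: Sampling the labels.* Condition on everything except the reserved set. The mean of $Y$ equals $x$ outside the $o(n)$ working labels, and its covariance is at most $(r/\alpha')I$. Since $\varphi(\hat M)$ has rank at most $r^2$,
$$\mathbb E|\varphi(\hat M)(Y-\mathbb EY)|^2\le r^3/\alpha'=o(n).$$
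Hence $|f-\sqrt{rn}\,\varphi(M)v|=o(\sqrt n)$ w.h.p., and (16) proves the lemma. ∎

*Proof of Theorem 2.* Lemma 5 gives the claim on the layers. Lemma 6 gives
$$\mathrm{Err}(f)=1-2(1-1/s)+(1-1/s)+o(1)=1/s+o(1).$$

W.h.p. the graph has $O(nTd)$ edges, and each $A^{(t)}$ is a sparse matrix plus a matrix of rank one. Each of the $n^{o(1)}$ calls therefore costs $n^{1+o(1)}Td$. Since $\varphi$ is smooth, a polynomial of degree $n^{o(1)}$ approximates it within $1/n$ on a fixed interval containing the spectrum of $\hat M$. As $|Y|=O(n)$ w.h.p., using this polynomial in (6) changes $f$ by $O(1)$ in Euclidean norm, which is negligible. ∎

## D Proof of Theorem 3

By discarding labels we may assume that $m=o(n)$. Split the labels at random into two halves. Hold out a small constant fraction of the layers, so that the remaining ones have ratio $s'\ge1+\delta/2$.

**A list of candidates.** Take a $1/n$-net of $\{B\in\mathbb S:\|B\|\le1\}$. For every assignment of net points to the remaining layers, compute (6) on these layers, with $s'$ and $\delta/2$ in place of $s$ and $\delta$. Use no working labels, and use the first half of the labels as the reserved set. Set to zero every $f_i$ of norm greater than a large constant $\Lambda$.

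This gives $n^{O(T)}$ candidates, which we view as $n\times r$ matrices. Write $R(f)=n^{-1}\sum_ix_if_i^\top$. The truncation changes $R(f)$ by at most $\sqrt r\,|f|^2/(\Lambda n)$. By Lemma 6, the assignment closest to the truth therefore gives
$$R(f)=(1-1/s')I+O(1/\Lambda)+o(1).\tag{17}$$

**Selection.** Choose the candidate that maximizes $\sum_t\|f^\top A^{(t)}f\|_1$, where the sum is over the held-out layers and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

Given $x$ and $B$, these layers are independent of the list. Fix a candidate and sign matrices $E_t\in\{\pm1\}^{r\times r}$. Then $\sum_t\langle E_t,f^\top N^{(t)}f\rangle$ is a sum of independent, bounded, centered terms of total variance $O(nTd)$. By Bernstein's inequality and a union bound over $n^{O(T)}$ choices, w.h.p. all these sums are
$$O\big(T\sqrt{nd\log n}+T\log n\big)=o(\rho dnT),$$
where we used $T\log n=o(\lambda n)$. Hence, uniformly over the list,
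$$\sum_t\|f^\top A^{(t)}f\|_1=\rho dn\Big(\sum_t\|R(f)^\top B_tR(f)\|_1+o(T)\Big).$$
For the candidate (17), the sum in parentheses is at least $cT$ if $\Lambda$ is large. The selected candidate $f$ therefore has $|R(f)|\ge c'$ for a constant $c'>0$.

**Alignment.** Let $\hat R$ be the average of $x_if_i^\top$ over the second half of the labels. The $f_i$ are bounded and $m\to\infty$, so $\hat R=R(f)+o(1)$. The estimate $\tilde f_i=\Lambda^{-2}\hat Rf_i$ satisfies
$$\mathrm{Err}(\tilde f)\le1-\frac{2\langle\hat R,R(f)\rangle}{r\Lambda^2}+\frac{|\hat R|^2}{r\Lambda^2}\le1-\frac{c'^2}{r\Lambda^2}+o(1).\qquad∎$$

## E Proofs of the Corollaries

*Proof of Corollary 1.* By Lemma 2, the maximum in (3) can be restricted to $\gamma\le C/\lambda$ for any large constant $C$. Since $b=0$, Lemma 1(ii) gives $\lambda F(\gamma)=\lambda\tau\gamma+O(\lambda^{-1/2})$ in this range. The function $\sqrt\gamma(1-\lambda\tau\gamma)$ has maximum $2/\sqrt{27\lambda\tau}$, attained at $\gamma=1/(3\lambda\tau)$. Substituting in (3) gives the first claim.

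For $B=wI$, the operator $\Sigma$ has rank one and eigenvalue $r\sigma^2$. Hence $\tau=r\sigma^4$, which gives the second claim. ∎

*Proof of Corollary 2.* Split the nodes into $L_0$ nearly equal parts, where $L_0$ is a large constant. Deleting one part multiplies $n$, $\lambda$ and $m$ by $1-1/L_0+o(1)$. By Corollary 1, it multiplies $m_*$ by $(1-1/L_0)^{-1/2}+o(1)$. Theorem 2 therefore applies to the remaining graph, with $\varepsilon/2$ and $\delta/2$ in place of $\varepsilon$ and $\delta$.

It gives consistent layer estimates $\hat B_t$, and an estimate $f$ of error $o(1)$. Rounding each $f_j$ to the nearest class vector gives classes $\tilde x_j$ with $o(n)$ errors. For $i$ in the deleted part, choose the class $\chi_a$ that maximizes $\langle h_i,\chi_a\rangle$, where
$$h_i=\rho\sum_{t}\sum_{j}A^{(t)}_{ij}\hat B_t\tilde x_j$$
and $j$ ranges over the remaining nodes.

These edges have not been used. Conditionally on $x$, $B$ and the estimates, $h_i$ is a sum of independent terms of size $O(\rho)$. Its mean is $s'(x_i+o(1))$ and its covariance is $s'(I+o(1))$, where $s'=(1-1/L_0)s$.

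For $\chi_a\ne x_i$ we have $\langle x_i,x_i-\chi_a\rangle=k$ and $|x_i-\chi_a|^2=2k$. Bernstein's inequality gives
$$\mathbb P\big(\langle h_i,x_i-\chi_a\rangle\le0\big)\le\exp\big(-(1-o(1))\,ks'/4\big)=o(1/n)$$
if $L_0$ is large enough. Repeating the procedure for each part and taking a union bound completes the proof. ∎
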